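# Blinking Agents in Epistemic Temporal Logic: Equivalence of Finite Models Is Undecidable for Two Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barrière, Maubert, Murano and Rubin extended CTL\*K with an operator that lets an agent with synchronous perfect recall change how she observes a system. We ask which finite Kripke structures their logic tells apart when the only observations are the perfect one and the blind one. Agents then start with their eyes open, and can only close and reopen them. With one agent, or with agents who never reopen their eyes, logical equivalence is bisimilarity. With a given bound on the nesting of changes, it is decidable. Without such a bound, we prove that it is $\Pi^0_1$-complete for every number $m\ge2$ of agents, even on pairs of structures with isomorphic unfoldings. We also prove that $m+1$ agents separate strictly more structures than $m$ agents, for every $m\geq1$.

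## 1 Introduction

Verification often replaces a system by another one that satisfies the same formulas. For CTL\* this is well understood: two finite Kripke structures are logically equivalent exactly when they are bisimilar [4], which can be tested in polynomial time [9].

Barrière, Maubert, Murano and Rubin [1] introduced CTL\*KΔ, a logic of knowledge and time in which agents publicly change their observation power. They solved its model-checking problem, and showed that it separates two models with the same perfect-recall unfolding. Their two models have the same transition graph and differ in an observation relation. This leaves a basic question: *what does observation change reveal about the transition graph itself?*

To isolate this question we keep the two observations that every Kripke structure has, the perfect one and the blind one. An agent sees the current state when her eyes are open, and nothing when they are closed. We call such agents *blinking*.

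Work on logics of knowledge and time has determined the exact complexity of model checking under perfect recall [3]. To our knowledge, equivalence of models under observation change has not been studied. The closest result is due to Belardinelli, Dima, Malvone and Tiplea [2], who proved that a history-based bisimulation for ATL with imperfect information is undecidable. Their reduction builds on the undecidability of model checking for that logic. Here there are no strategies, there are no observation relations to design, and every single formula can be model checked.

We first show that equivalence is bisimilarity if there is one agent or if eyes are never reopened, and that it is decidable for each bound on the nesting of changes. Our main result is that, without such a bound, it is undecidable for two or more blinking agents. Hence the number of changes needed to separate two structures has no computable bound. Finally, we show that each additional agent separates more structures.

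The difficulty in the main result is that the formula decides when the agents look. The structures built from a non-halting machine must therefore resist every schedule, including those in which an agent misses a long stretch of the history. Our construction combines two known ideas. One is the parity twist of Cai, Fürer and Immerman [5]. The other is that rewriting a walk one vertex at a time is a form of homotopy [12], which can encode finitely presented groups [6, 7]. We combine them so that an agent who misses enough of a walk to lose its homotopy class also loses the parity.

## 2 Blinking agents

We recall the logic of [1], specialised to the two observations that we use.

### 2.1 Notation

We write $[i,j]$ for $\{i,\dots,j\}$. Bits are added modulo 2. We use the theorem of Hennessy and Milner [8]: two states of finite labelled transition systems are bisimilar if and only if they satisfy the same modal formulas.

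### 2.2 Syntax

The formulas of CTL\*KΔ$_m$ are the history formulas $\varphi$ of the grammar

$$\varphi::=p\mid\neg\varphi\mid\varphi\wedge\varphi\mid \mathsf A\psi\mid K_a\varphi\mid\Delta_a^{+}\varphi\mid\Delta_a^{-}\varphi,\qquad \psi::=\varphi\mid\neg\psi\mid\psi\wedge\psi\mid \mathsf X\psi\mid\psi\,\mathsf U\,\psi,$$

where $p$ is an atom and $a$ is one of $m$ agents. The operator $\Delta_a^+$ opens the eyes of $a$, and $\Delta_a^-$ closes them. We put $\mathsf E=\neg\mathsf A\neg$, $\hat K_a=\neg K_a\neg$ and $L_a=\Delta_a^+\Delta_a^-$. The last operator is a single *look*. The *Δ-depth* of a formula is its largest number of nested Δ operators.

### 2.3 Semantics

A *model* is a finite Kripke structure $M=(S,T,V,s^\iota)$, with left-total transition relation $T$, valuation $V$ and initial state $s^\iota$. Observation $+$ is equality on $S$, and observation $-$ is $S\times S$. Every agent initially has observation $+$.

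A *history of time $n$* is a path $h=h_0\dots h_n$ from $s^\iota$. The *unfolding* of $M$ is the tree of histories, each labelled by the valuation of its last state. A *record* $r$ is a chronological list of triples $(a,o,t)$, meaning that $a$ changed to observation $o$ at time $t\le n$.

Agent $a$ *sees* time $i$ if her observation is $+$ on arrival at time $i$, or after one of the changes made at time $i$. We write $\mathrm{Seen}_a(r,n)$ for the set of times in $[0,n]$ that she sees. It always contains $0$. For $h$ of time $n$:

- $h,r\models K_a\varphi$ if $g,r\models\varphi$ for every history $g$ of time $n$ that agrees with $h$ on $\mathrm{Seen}_a(r,n)$;
- $h,r\models\Delta_a^o\varphi$ if $h,r\cdot(a,o,n)\models\varphi$.

The other operators have their CTL\* meaning on the unfolding and leave $r$ unchanged. We write $M\models\varphi$ if $\varphi$ holds at $s^\iota$ with the empty record.

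### 2.4 An example of blinking

Let $M$ have transitions from $s^\iota$ to $u_1$ and $u_2$, from both $u_1$ and $u_2$ to $v$, and from $u_1$ to $v'$. The states $v$ and $v'$ have self-loops, and $p$ holds only in $v'$. Let $M'$ be obtained by giving $u_1$ and $u_2$ separate copies of $v$. The two unfoldings are isomorphic. Consider

$$\Delta_a^-\Delta_b^-\ \mathsf{EX}L_b\ \mathsf{EX}L_a\ (\hat K_a\hat K_bp\wedge\hat K_aK_b\neg p).$$

This formula holds in $M$, because after seeing $v$ agent $a$ does not know which state $b$ saw. It fails in $M'$, where the state seen by $a$ determines the history.

### 2.5 Equivalence problem

We write $M\equiv_mM'$ if $M$ and $M'$ satisfy the same formulas of CTL\*KΔ$_m$. We write $M\equiv_m^kM'$ if they agree on those of Δ-depth at most $k$.

**Approach.** A *configuration* is a pair $(h,r)$, labelled by the valuation of the last state of $h$. Configurations form a transition system with three kinds of moves, where $n$ is the time of $h$:

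- a *step* extends $h$ by one state;
- an *$a$-jump* replaces $h$ by a history of time $n$ that agrees with it on $\mathrm{Seen}_a(r,n)$;
- an *$(a,o)$-change* appends $(a,o,n)$ to $r$.

**Lemma 1.** *If the initial configurations of $M$ and $M'$ are bisimilar, then $M\equiv_mM'$. For agreement on formulas without $\Delta^+$, one may omit the $(a,+)$-changes. For agreement up to Δ-depth $k$, one may omit the changes from records of length $k$.*

*Proof.* The operators $K_a$ and $\Delta^o_a$ are the box modalities of jumps and changes, and $\mathsf A$ quantifies over infinite sequences of steps. The usual induction for the bisimulation invariance of CTL\* therefore applies. Formulas in the two fragments never use the omitted moves. ∎

## 3 Decidable cases

We begin with two cases in which blinking reveals nothing beyond branching behaviour.

**Theorem 2.** *For all models $M,M'$ and every $m\ge1$, the following are equivalent:*

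1. *$M$ and $M'$ are bisimilar;*
2. *$M\equiv_1M'$;*
3. *$M$ and $M'$ satisfy the same formulas of CTL\*KΔ$_m$ without $\Delta^+$.*

*Proof.* Each of (2) and (3) implies (1) by the Hennessy–Milner theorem. Assume (1). In a configuration of time $n$, let $\lambda_a=\max\mathrm{Seen}_a(r,n)$. In both fragments,

$$\lambda_b\le\lambda_a\quad\text{implies}\quad\lambda_b\in\mathrm{Seen}_a(r,n).\tag{$*$}$$

This is trivial for one agent. Without $\Delta^+$ it holds because every agent sees an initial segment of the times.

Relate configurations $(h,r)$ and $(h',r)$ of time $n$ if $h_i$ and $h_i'$ are bisimilar for $i=n$ and for every $i=\lambda_b$. Steps and changes can be matched, since after such a move each $\lambda_b$ is either unchanged or equal to the current time.

Consider an $a$-jump from $h$ to $g$. The state $g_{\lambda_a}=h_{\lambda_a}$ is bisimilar to $h'_{\lambda_a}$. Let $g'$ follow $h'$ up to time $\lambda_a$, and then follow states bisimilar to those of $g$. This is an $a$-jump from $h'$. If $\lambda_b\le\lambda_a$, then $g_{\lambda_b}=h_{\lambda_b}$ by $(*)$, and $g'_{\lambda_b}=h'_{\lambda_b}$. So the new configurations are related. The other direction is symmetric, and Lemma 1 applies. ∎

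The example of Section 2.4 shows that two agents who reopen their eyes go beyond bisimilarity. With boundedly many changes, however, finitely many summaries describe all configurations.

**Theorem 3.** *Given $M$, $M'$, $m$ and $k$, one can decide whether $M\equiv_m^kM'$.*

*Proof.* Let $(h,r)$ have time $n$, with changes at times $t_1\le\dots\le t_j$, where $j\le k$. Put $t_0=0$ and $t_{j+1}=n$. The *summary* of $(h,r)$ consists of:

- the list $r$ with its times erased;
- the states $h_{t_0},\dots,h_{t_{j+1}}$;
- the relations $R_i=T^{\,t_{i+1}-t_i}\subseteq S\times S$, for $0\le i\le j$.

There are finitely many summaries. Call period $i$ *open for $a$* if her observation after the first $i$ changes is $+$. Then $\mathrm{Seen}_a(r,n)$ is the union of the intervals $[t_i,t_{i+1}]$ over her open periods.

A step replaces the last state by a successor and composes $R_j$ with $T$. A change extends the list, repeats the last state and appends the identity relation. An $a$-jump keeps the list and the relations. It produces exactly those tuples $u_0,\dots,u_{j+1}$ that satisfy $u_i\,R_i\,u_{i+1}$ for all $i$ and keep both endpoints of every period open for $a$. To realise such a tuple, copy $h$ on the open periods and choose any connecting path of the right length on the others.

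Thus taking summaries is a bisimulation onto a finite, computable transition system. If the initial summaries of $M$ and $M'$ are bisimilar, then $M\equiv^k_mM'$ by Lemma 1. Otherwise a modal formula separates them. Its boxes are $\mathsf{AX}$, $K_a$ and $\Delta_a^o$. A change box nested below $k$ others is vacuous in this system and can be replaced by *true*. We obtain a formula of Δ-depth at most $k$ that separates $M$ and $M'$. ∎

## 4 Undecidability for two agents

In this section we prove the main result.

**Theorem 4.** *From a Turing machine $\mathcal T$ one can compute two models $M_0,M_1$ with isomorphic unfoldings such that:*

1. *if $\mathcal T$ halts on the empty input, then some two-agent formula, built from atoms with $\wedge$, $\mathsf{EX}$, $\hat K$ and $\Delta$ only, holds in $M_0$ and fails in $M_1$;*
2. *otherwise $M_0\equiv_mM_1$ for every $m$.*

By Theorem 3, non-equivalence is recursively enumerable. We therefore obtain:

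**Corollary 5.** *For every $m\ge2$, the relation $\equiv_m$ is $\Pi_1^0$-complete, even on pairs of models with isomorphic unfoldings.*

### 4.1 The two models

A *walk* in a simplicial complex is a sequence of vertices in which consecutive vertices are equal or adjacent. Homotopies of walks fix the endpoints. The next lemma collects standard facts and is proved in Appendix A.

**Lemma 6.** *There is a finite simplicial complex $\Omega$, with a vertex $v_0$, that has the following properties.*

- *(a) Every closed walk of length 4 is null-homotopic.*
- *(b) From $\mathcal T$ one can compute a closed walk at $v_0$ that is null-homotopic if $\mathcal T$ halts on the empty input, and has infinite order in $\pi_1(\Omega,v_0)$ otherwise.*
- *(c) After appending enough copies of $v_0$, any null-homotopic closed walk at $v_0$ can be turned into the constant walk by changing one inner vertex at a time, passing only through walks.*

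Let $w=w_0\dots w_N$ be the walk given by (b). By repeating $v_0$ we may assume $N\ge3$.

Informally, a history will trace a walk in $\Omega$ and carry one bit on each transition, stored at both of its ends. An agent who never misses two consecutive times knows all these bits. By (a), she also knows the homotopy class of the walk. An agent who misses two consecutive times loses a bit, and with it the sum of the bits. The two models differ in the value of this sum after one turn around $w$.

**Control graph.** The directed graph $C$ has a *root* $\rho$, a *free vertex* $v$ for every vertex $v$ of $\Omega$, and a *track vertex* $\langle k\rangle$ for every $k\in\mathbb Z_N$. Their *images* in $\Omega$ are $v_0$, $v$ and $w_k$ respectively. The edges are:

- $\rho\to v_0$ and $\rho\to\langle0\rangle$;
- $v\to q$, for $v$ free and $q\ne\rho$, if the images of $v$ and $q$ are equal or adjacent;
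- $\langle k\rangle\to\langle k'\rangle$ if $k'-k\in\{-1,0,1\}$.

The image of a walk in $C$ is a walk in $\Omega$. No edge leaves the set of track vertices.

The root and the track vertices are the *anchors*. The *index* of $\langle k\rangle$ is $k$, and that of $\rho$ is $0$. For an edge $q\to q'$ between anchors, let $\tau(q,q')=1$ if $\{q,q'\}=\{\langle0\rangle,\langle1\rangle\}$, and $\tau(q,q')=0$ otherwise.

**Probes.** Atoms describe only the current state, so we add states that let the agents test the past. Take a finite set $P$ of *probes*, large enough to assign pairwise distinct two-element sets $\mathrm{code}(q)\subseteq P$ to all $q\in(C\setminus\{\rho\})\cup P$.

**States and transitions.** Let $\varepsilon\in\{0,1\}$. The *ordinary* states of $M_\varepsilon$ are the initial state $(\rho,0,0,0)$ and the tuples $(q,x,y,z)$ with $q\in C\setminus\{\rho\}$ and bits $x,y,z$. The remaining states are the probes. The *type* of an ordinary state is its first component, and the type of a probe is the probe itself. Each state is labelled by one atom, its type. The transitions are:

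- **(T1)** from $(q,x,y,z)$ to $(q',x',y',z')$ if $q\to q'$ and $x'=y$, provided that $z'=z+x'+\varepsilon\,\tau(q,q')$ when $q$ and $q'$ are both anchors;
- **(T2)** from every state of type $q\neq\rho$ to both probes in $\mathrm{code}(q)$;
- **(T3)** from every probe to every non-initial ordinary state.

The number of successors of type $q'$ of a state of type $q$ depends only on $q$ and $q'$. In particular it does not depend on $\varepsilon$. Hence $M_0$ and $M_1$ have isomorphic unfoldings.

### 4.2 Separating the models

We prove item 1 of Theorem 4. Assume that $w$ is null-homotopic, and pad it to a length $\ell\geq N$ as in Lemma 6(c). Put $n=\ell+3$.

**A sequence of walks.** Consider the following two walks in $C$, indexed by $[0,n]$:

$$c^0=\rho\,\langle0\rangle\langle1\rangle\cdots\langle N-1\rangle\langle0\rangle\cdots\langle0\rangle,\qquad c^J=\rho\,\langle0\rangle\cdots\langle0\rangle .$$

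We connect them by walks $c^0,c^1,\dots,c^J$ in $C$, changing one position at a time:

1. From left to right, replace the track vertex at each position $1,\dots,\ell+1$ by the free vertex with the same image. These positions now spell the padded walk $w$.
2. Contract this walk using Lemma 6(c).
3. From right to left, replace each free vertex $v_0$ by $\langle0\rangle$.

Every $c^j$ ends with $\langle0\rangle\langle0\rangle$.

**Testing types.** We use two agents. Besides time $0$, agent $a$ sees the odd times and agent $b$ sees the even times. For $i\ge1$, let $a_i$ be the agent who sees time $i$. For every type $q\ne\rho$, define

$$\theta_{n,q}=q,\qquad\theta_{i,q}=\bigwedge_{t\in\mathrm{code}(q)}\hat K_{a_i}\theta_{i+1,t}\quad(1\le i<n).$$

**Lemma 7.** *Let $h$ be a history of time $n$ in either model, observed according to this schedule, and let $1\le i\le n$.*

- *(a) If $h$ satisfies $\theta_{i,q}$, then $h_i$ has type $q$.*
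- *(b) If $h_i$ has type $q$ and all later states are ordinary, then $h$ satisfies $\theta_{i,q}$.*

*Proof.* We use downward induction on $i$. The case $i=n$ is immediate.

For (a), recall that an $a_i$-jump preserves $h_i$. By induction, $h_i$ therefore has a transition to both probes in $\mathrm{code}(q)$. By (T2) its type has the same code as $q$, and so equals $q$.

For (b), let $t\in\mathrm{code}(q)$ and replace $h_{i+1}$ by $t$. By (T2) and (T3) the result is a history. It is reached by an $a_i$-jump, because $a_i$ does not see time $i+1$. By induction it satisfies $\theta_{i+1,t}$. ∎

Consequently $\chi_j=\bigwedge_{i=1}^n\theta_{i,c^j_i}$ holds exactly in the histories whose sequence of types is $c^j$.

**The formula.** Let $b_j$ be the agent who does not see the position at which $c^{j-1}$ and $c^j$ differ. Define

$$\Psi=\chi_0\wedge\hat K_{b_1}\big(\chi_1\wedge\hat K_{b_2}(\cdots\wedge\hat K_{b_J}\chi_J)\big),\qquad \Phi=\Delta_a^-\Delta_b^-\ \mathsf{EX}L_{a_1}\cdots\mathsf{EX}L_{a_n}\,\Psi .$$

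The prefix of $\Phi$ produces the schedule above. In $M_0$, each $c^j$ gives a history in which all bits are $0$. These histories witness $M_0\models\Phi$.

Now let $h$ be a history of $M_1$ with types $c^j$ and with bits $(x_i,y_i,z_i)$ at time $i$. Since $c^j$ ends with $\langle0\rangle\langle0\rangle$, rule (T1) gives

$$I(h):=x_1+\dots+x_n+z_n=x_1+\dots+x_{n-1}+z_{n-1}.$$

Each agent sees every bit $x_i=y_{i-1}$, and she sees one of $z_{n-1}$ and $z_n$. So a jump between two such histories preserves $I$. Summing the equations of (T1) gives $I=1$ for histories with types $c^0$, and $I=0$ for histories with types $c^J$. Hence $M_1\not\models\Phi$.

### 4.3 Equivalence under every schedule

We prove item 2 of Theorem 4. Assume that $w$ has infinite order. We will match every history with one that has the same types and corrected bits. The corrections must be compatible with every partial view of the history.

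**Track walks.** A *track walk* is a sequence in $\mathbb Z_N$ with increments in $\{-1,0,1\}$. Its image in $\Omega$ is given by $k\mapsto w_k$. Its *parity* is the number of times it traverses the edge $\{0,1\}$, modulo 2.

Two track walks with the same endpoints and homotopic images have the same parity. Indeed, the first followed by the reverse of the second is a closed walk in the cycle, with some winding number $\nu$. Its image is null-homotopic and freely homotopic to $w^\nu$, so $\nu=0$. The closed walk therefore traverses $\{0,1\}$ equally often in both directions.

**Patterns.** A *pattern* is a map $f:D\to C$, where $D\subseteq\mathbb N$ is finite and contains $0$, such that:

- $f(i)=\rho$ exactly when $i=0$;
- $f(i)\to f(i+1)$ whenever both are defined.

The pattern of a history gives its types at the times when its state is ordinary. An *anchor time* of $f$ is a time mapped to an anchor.

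Let $i<j$ belong to $D$. We say that $D$ *covers* $[i,j]$ if it omits no two consecutive elements of $[i,j]$. A *filling* of $f$ on $[i,j]$ is a walk in $C$, indexed by $[i,j]$, that agrees with $f$ on $D\cap[i,j]$. If $D$ covers $[i,j]$, any two fillings differ only at isolated inner positions. Their images are then homotopic by Lemma 6(a).

**Definition 8.** Anchor times $i<j$ are *linked* in $f$ if $D$ covers $[i,j]$ and $f$ has a filling on $[i,j]$ whose image is homotopic to that of a track walk from the index of $f(i)$ to the index of $f(j)$. We write $\beta_f(i,j)=\beta_f(j,i)$ for the parity of this track walk.

By the two observations above, $\beta_f(i,j)$ is well defined.

**Lemma 9.** *Let $f:D\to C$ be a pattern.*

- *(a) Let $i<u<j$ be anchor times. Then $i,j$ are linked if and only if both $i,u$ and $u,j$ are linked. In that case $\beta_f(i,j)=\beta_f(i,u)+\beta_f(u,j)$.*
- *(b) Let $f'$ be the restriction of $f$ to a set $D'\subseteq D$ containing $0$. Anchor times $i<j$ in $D'$ are linked in $f'$ if and only if they are linked in $f$ and $D'$ covers $[i,j]$. In that case $\beta_{f'}(i,j)=\beta_f(i,j)$.*

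*Proof.* (a) Concatenating fillings and track walks proves the "if" direction and the equation. Conversely, let a filling and a track walk $\delta$ witness that $i,j$ are linked. Since $u>0$, the anchor $f(u)$ is a track vertex. No edge leaves the track, so the part of the filling on $[u,j]$ is itself a track walk $\gamma$. Then $\gamma$ witnesses that $u,j$ are linked, and $\delta$ followed by the reverse of $\gamma$ witnesses that $i,u$ are linked.

(b) A filling of $f$ is a filling of $f'$. This proves the "if" direction and the equation. Conversely, take a filling that witnesses a link in $f'$. Since $D'$ covers $[i,j]$, every time in $(D\setminus D')\cap[i,j]$ has both neighbours in $D'$. Overwriting the filling with the values of $f$ at these times therefore gives a filling of $f$. It is also a filling of $f'$, so its image is homotopic to the original one. ∎

By (a), being equal or linked is an equivalence relation on the anchor times of a pattern.

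**Corrections.** A *correction* $d$ is a pair of bit sequences $(\xi_i)_{i\ge0}$ and $(\zeta_i)_{i\ge0}$ with $\xi_0=\xi_1=\zeta_0=0$. We put

$$d(i)=(\xi_i,\xi_{i+1},\zeta_i),\qquad\sigma_i=\xi_1+\dots+\xi_i+\zeta_i .$$

The correction *solves* $f$ if $\sigma_i+\sigma_j=\beta_f(i,j)$ whenever $i,j$ are linked in $f$.

**Lemma 10.** *Let $f'$ be the restriction of a pattern $f$ to a set $D'$ containing $0$. Every solution of $f$ solves $f'$. Conversely, for every solution $d$ of $f'$ there is a solution $d'$ of $f$ with $d'(i)=d(i)$ for all $i\in D'$.*

*Proof.* The first claim follows from Lemma 9(b). For the second, we modify $d$ in two rounds.

First, let $i<j$ be consecutive anchor times of $f'$ that are linked in $f$ and whose equation fails. They cannot be linked in $f'$. By Lemma 9(b), there is $t\in[i+1,j]$ with $t-1,t\notin D'$, and in particular $t\ge2$. Flip $\xi_t$. This changes no triple $d(u)$ with $u\in D'$. It repairs the equation for $i,j$ and affects no other pair of consecutive anchor times of $f'$. Do this for every failing pair. By Lemma 9(a), the equation now holds for all pairs in $D'$ that are linked in $f$.

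Second, consider a class of linked anchor times of $f$. Choose a representative $b$, taking it in $D'$ if the class meets $D'$. For every other member $u\notin D'$, set $\zeta_u$ so that $\sigma_u+\sigma_b=\beta_f(u,b)$. This changes no other $\sigma_i$ and no triple on $D'$. The members in $D'$ already satisfy this equation. Additivity of $\beta_f$ then gives the equation for every pair in the class. ∎

**The bisimulation.** Let $h$ be a history of $M_\varepsilon$, and let $d$ solve its pattern. Define $h+d$ by adding $d(i)$ to the three bits of each ordinary state $h_i$, and leaving probes unchanged.

We check that $h+d$ is a history of $M_{1-\varepsilon}$. The initial state is unchanged, since $d(0)=(0,0,0)$. Rules (T2) and (T3) ignore the bits. In (T1), the condition $x'=y$ is preserved because $\xi_{i+1}$ is added to both sides. If times $i$ and $i+1$ carry anchors $q$ and $q'$, then they are linked with parity $\tau(q,q')$. Hence

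$$\zeta_i+\xi_{i+1}+\zeta_{i+1}=\sigma_i+\sigma_{i+1}=\tau(q,q'),$$

which turns the equation of (T1) for $\varepsilon$ into the equation for $1-\varepsilon$.

Relate $(h,r)$ to $(h+d,r)$, for every record $r$ and every solution $d$ of the pattern of $h$. This relation preserves labels and relates the initial configurations. It is symmetric between the two models, because $h+d$ has the same pattern as $h$ and $(h+d)+d=h$. Every change is matched by the same change.

Consider a step or a jump from $h$ to $g$, where $h$ has time $n$. The move requires $g$ to agree with $h$ on a set $U\ni0$, namely $[0,n]$ for a step and $\mathrm{Seen}_a(r,n)$ for an $a$-jump. Let $D'$ be the set of times in $U$ at which $h$ is ordinary. The patterns of $h$ and $g$ have the same restriction to $D'$. By Lemma 10, $d$ solves this restriction, and some solution $d'$ of the pattern of $g$ has the same triples as $d$ on $D'$. Then $g+d'$ agrees with $h+d$ on $U$, so it matches the move.

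The relation is therefore a bisimulation for any number of agents. Lemma 1 gives item 2, which completes the proof of Theorem 4. ∎

**Remark 11.** The argument matches jumps for every set $U$ containing $0$. Item 2 thus remains true if common knowledge and distributed knowledge are added to the logic.

## 5 Expressivity

We now measure separating power in terms of changes and of agents.

**Corollary 12.** *Let $m\ge2$. No computable function of the sizes of $M$ and $M'$ bounds the least Δ-depth needed to separate them when $M\not\equiv_mM'$. In particular, for every $k$, some formula of CTL\*KΔ$_m$ is equivalent to none of Δ-depth at most $k$.*

*Proof.* With such a bound, Theorem 3 would decide $\equiv_m$, contradicting Corollary 5. A collapse at depth $k$ would give a constant bound. ∎

With static observations, agents who have the same observation are interchangeable, so two observations never call for more than two agents. For blinking agents the hierarchy is strict at every level.

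**Theorem 13.** *For every $m\ge1$ there are models $G_0,G_1$ with isomorphic unfoldings such that $G_0\equiv_mG_1$ and $G_0\not\equiv_{m+1}G_1$.*

*Proof.* Put $N=m+1$. For a vector $x\in\{0,1\}^{N+1}$, let $|x|$ be the sum of its bits. For a *stage* $j\in[0,N]$, define a sequence $H(j,x)$ of states at times $0,\dots,2N+1$. A state consists of its time and the data in this table.

| Time | Data stored |
|---|---|
| $i\in[0,N]$ | $x_1,\dots,x_i$, and also $j$ if $i>j+1$ |
| $N+1$ | $j$ and $x$ |
| $N+1+i$, with $i\in[1,N]$ and $i<j$ | $j$ and $x$ |
| $N+1+i$, with $i\in[1,N]$ and $i\ge j$ | $x_{i+1},\dots,x_{N+1}$ |

Let $H^*(x)$ be $H(N,x)$ with its last state replaced by a new state that stores the stage $N$ and the vector $x$. Atom $p$ holds exactly in these new states. Atom $q$ holds exactly in the states of time $N+1$ and stage $0$.

The model $G_\varepsilon$ consists of the states and transitions of the following sequences, with self-loops on their last states:

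- $H(0,x)$ for $|x|=\varepsilon$;
- $H(j,x)$ for $0<j<N$ and all $x$;
- $H(N,x)$ and $H^*(x)$ for $|x|=0$.

A state of time $N+1$ determines its past. It also determines its future, except for the choice between $H(N,x)$ and $H^*(x)$. So every history follows one of the listed sequences, and after time $N$ it has a well-defined stage and vector. The two models coincide up to time $N$. Flipping $x_{N+1}$ in the histories of stage $0$ is an isomorphism of their unfoldings.

**Separation by $N$ agents.** Name the agents $1,\dots,N$ and consider

$$\Delta^-_1\cdots\Delta^-_N\ \mathsf{EX}L_1\cdots\mathsf{EX}L_N\ \mathsf{EX}\big(q\wedge\mathsf{EX}L_1\cdots\mathsf{EX}L_N\ \hat K_1\cdots\hat K_N\hat K_{N-1}\,p\big).$$

Agent $j$ sees times $0$, $j$ and $N+1+j$. She can jump from $H(j-1,0)$ to $H(j,0)$, and agent $N-1$ can jump from $H(N,0)$ to $H^*(0)$. So the formula holds in $G_0$. The states seen by any one agent determine $x$, so every jump preserves $x$. In $G_1$, atom $q$ forces $|x|=1$ while $p$ forces $|x|=0$. So the formula fails in $G_1$.

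**Equivalence for $N-1$ agents.** Up to time $N$, relate every configuration to itself. At a time $n>N$, let $j^*$ be the least element of $[1,N]$ that differs from $\max(\mathrm{Seen}_a(r,n)\cap[0,N])$ for every agent $a$. It exists because there are only $N-1$ agents, and no further move changes it.

For $h$ of stage $j$, call a vector $d$ *admissible* if $|d|=1$ when $j<j^*$, and $|d|=0$ when $j\geq j^*$. Let $h+d$ be obtained by adding $d$ to the stored coordinates of the vector. Since $0<j^*\le N$, an admissible $d$ makes $h+d$ a history of the other model. Relate $(h,r)$ to $(h+d,r)$ for every admissible $d$.

A step from time $N$ to time $N+1$ is matched by taking $d=0$ or the last unit vector. Later steps and changes keep $d$. So do jumps between two stages on the same side of the threshold $j^*$.

It remains to consider an $a$-jump from $h$ to $g$ whose stages are, in some order, $j_1<j^*\le j_2$. The states that $a$ sees are common to $h$ and $g$, so they store no stage. Those of time at most $N$ have time at most $j_1+1\le j^*$, and hence less than $j^*$ by the choice of $j^*$. The others come from the last row of the table, with $i\ge j_2\ge j^*$. Thus none of them stores coordinate $j^*$.

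Let $d'$ be $d$ with this coordinate flipped. Then $d'$ is admissible for $g$, and $g+d'$ agrees with $h+d$ at all times seen by $a$. The relation is symmetric between the two models, so it is a bisimulation, and Lemma 1 gives $G_0\equiv_mG_1$. ∎

## 6 Conclusion and future work

Observation change reveals how the paths of a system merge, even when agents can only open and close their eyes. For one agent, logical equivalence is still bisimilarity. For two or more it is undecidable, although model checking is decidable, and each further agent refines it strictly. In particular, no decidable notion of bisimulation characterises CTL\*KΔ$_m$ on finite models for $m\ge2$.

We leave two questions open. The first is the exact complexity of $\equiv_m^k$. The second is whether one can decide if a given model is $\equiv_2$-equivalent to its own bisimulation quotient. Our reduction compares two models with each other and does not settle this case.

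## A Proof of Lemma 6

We use three classical results.

- There is a finitely presented group $G$ and a computable map $\mathcal T\mapsto u_{\mathcal T}$ to words in its generators, such that $u_{\mathcal T}=1$ in $G$ exactly when $\mathcal T$ halts on the empty input. This is the Novikov–Boone construction [10, Chapter 12], applied to a universal machine.
- Every finitely presented group is the fundamental group of a finite connected simplicial complex [10, Chapter 11].
- Two walks in a simplicial complex are homotopic exactly when they are connected by elementary moves [11, Chapter 3]. These moves are $uu\leftrightarrow u$, and $uvu'\leftrightarrow uu'$ when $\{u,v,u'\}$ is a simplex.

Let $\Gamma$ be the free product of $G$ with an infinite cyclic group generated by $t$. Take a finite connected complex with fundamental group $\Gamma$. The open stars of its vertices are contractible and form an open cover, which has a positive Lebesgue number. Let $\Omega$ be an iterated barycentric subdivision so fine that every closed walk of length 4 lies in one of these stars. This gives (a).

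Consider the commutator $u_{\mathcal T}\,t\,u_{\mathcal T}^{-1}t^{-1}$. It is trivial if $u_{\mathcal T}=1$. Otherwise all its positive powers are reduced words of the free product, so it has infinite order. Fix a vertex $v_0$ and, once and for all, a closed walk at $v_0$ for each generator of $\Gamma$. Substituting these walks into the commutator gives (b).

For (c), take a sequence of elementary moves from the given walk to the trivial walk. Pad all walks in the sequence to a common length by appending copies of $v_0$. The replacement $uuu'\leftrightarrow uu'u'$ changes one inner vertex and moves a repetition by one place, so repetitions can be brought wherever they are needed. This simulates the moves $uu\leftrightarrow u$. A move $uvu'\leftrightarrow uu'$ is simulated by $uvu'\leftrightarrow uuu'$, which also changes one inner vertex. ∎
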